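# The speed of mean Glivenko–Cantelli convergence for stationary Markov chains: a sharp comparison with independent sampling

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Let $Q_n$ be the empirical measure of $n$ terms of a stationary sequence with marginal law $\mu$ on a complete separable metric space. Let $\mu_n$ be the empirical measure of $n$ independent observations from $\mu$, and $\beta$ the bounded Lipschitz metric. Dudley [9] proved $E\beta(\mu_n,\mu)=O(n^{-1/k})$ under a covering condition of dimension $k>2$. Gänssler ([11], Theorem 3.1) obtained $E\beta(Q_n,\mu)\le Mn^{-1/k}$ for the transitions of a Markov chain under Doeblin's condition $(D_0)$. His constant $M$ grows without bound as the mixing slows.

Upper bounds of this kind, sometimes with logarithmic losses, are now known under spectral, mixing and contraction hypotheses [6], [10], [13], [17]. Deb and Mukherjee [7] reach the order $n^{-1/k}$ for function classes of sup-norm entropy $O(\varepsilon^{-k})$ when the absolute regularity coefficients are $O(j^{-\sigma})$ with $\sigma>1/(k-1)$. The general lower bounds that apply to dependent data use only that $Q_n$ has at most $n$ atoms [9], [20]. They do not give the constant, and on the unit square they miss the factor $(\log n)^{1/2}$ of [1]. For independent data, the mean Wasserstein error has exact asymptotics in Euclidean cases [8] and is known up to logarithms on general spaces [5].

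We compare $Q_n$ with $\mu_n$ without losing any constant factor.

The main result is Theorem 3.1. If $\mu$ is not a point mass, then

$$\liminf_{n\to\infty}\frac{E\beta(Q_n,\mu)}{E\beta(\mu_n,\mu)}\ge 1$$

holds for every function of a stationary Harris recurrent chain with marginal $\mu$ **if and only if** $n^{1/2}E\beta(\mu_n,\mu)\to\infty$. No covering condition and no rate of ergodicity is assumed. The same holds for the Wasserstein metric when $\mu$ has a first moment.

Theorem 4.1 treats the case of equality. Under Dudley's condition and polynomial absolute regularity of exponent greater than 1, it identifies $\beta(Q_n,\mu)$ up to $o(n^{-1/k})$ in mean. To this order, dependence matters only through exactly repeated values. In particular, under Gänssler's hypotheses and with atomless transition probabilities, his inequality sharpens to

$$E\beta(Q_n,\mu)=E\beta(\mu_n,\mu)+o(n^{-1/k}).$$

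Both theorems are asymptotic, and no rate is claimed for the remainders.

## 2. Definitions and preliminaries

Let $(S,d)$ be a complete separable metric space, $(Z_i)_{i\in\mathbf Z}$ a stationary sequence in $S$ with marginal $\mu$, and $Q_n:=n^{-1}\sum_{i=0}^{n-1}\delta_{Z_i}$. We write $a[f]:=\int f\,da$, and $|\nu|$ for the mass of a positive measure $\nu$. The letter $C$ denotes constants not depending on $n$. Fix $o\in S$. For a finite signed measure $a$ put

$$\|a\|_*:=\sup\{a[f]:\|f\|_\infty+\operatorname{Lip}f\le1\},\qquad \|a\|:=\sup\{a[f]:\operatorname{Lip}f\le1,\ f(o)=0\}.$$

Then $\beta(\mu,\nu)=\|\mu-\nu\|_*$, and $W(\mu,\nu)=\|\mu-\nu\|$ is the Wasserstein metric. Whenever $\|\cdot\|$ is used, all measures have finite first moments and $\delta_o$ is identified with $0$. Either norm gives a separable Banach space on completion.

Let $\Lambda$ be a finite measure with finite first moment on such a space. We write $\Pi(\Lambda)$ for the sum of the points of a Poisson process with intensity $\Lambda$, minus the mean of that sum. If $v_1,\dots,v_l$ are independent with law $\Lambda$, replacing $l$ by a Poisson number gives a coupling with

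$$E\Big\|\sum_{j\le l}(v_j-Ev_j)-\Pi(l\Lambda)\Big\|\le l^{1/2}E\|v_1\|.\tag{2.1}$$

For a finite measure $\nu$ on $S$, let $\Pi_\nu$ be a Poisson random measure with intensity $\nu$, minus $\nu$. Put $\Phi(\nu):=E\|\Pi_\nu\|$. The function $\Phi$ is subadditive and, by Jensen's inequality, increasing.

We use the following standard inequalities in a separable Banach space.

**(A)** ([15], Chapters 2, 4 and 6.) For fixed vectors $v_i$ and independent symmetric real $\zeta_i$, the quantity $E\|\sum\zeta_iv_i\|$ does not decrease when the $|\zeta_i|$ increase stochastically. For partial sums $M_j$ of independent centered vectors, $E\max_{j\le l}\|M_j\|\le4E\|M_l\|$. If the summands are bounded by $t$, then $(E\|M_l\|^2)^{1/2}\le C(E\|M_l\|+t)$ with $C$ absolute.

**(B)** (The Efron–Stein inequality and its Poisson analogue, [14], Chapter 18.) For a 1-Lipschitz function $h$ and independent $v_j$,
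$$\operatorname{Var}h\Big(\sum v_j\Big)\le2\sum E\|v_j\|^2,\qquad \operatorname{Var}h(\Pi(\Lambda))\le\int\|v\|^2\,d\Lambda.$$

We call $(Z_i)$ a *Harris sequence* if $Z_i=\psi(X_i)$, where $\psi$ is measurable and $(X_i)$ is a stationary Harris recurrent chain on a Polish space, with kernel $p$ and invariant law $\pi$. Harris recurrence means that, from every starting point, every set of positive $\pi$-measure is almost surely visited infinitely often. Periodic chains are allowed.

**(C)** (Regeneration; [16], Theorem 5.2.2, and [2], Section VII.3.) For such a chain there are $m\ge1$, $c_0>0$, a law $\pi_0$ and a set $A_0$ with $\pi(A_0)>0$ such that $p^m(x,\cdot)\ge c_0\pi_0$ for $x\in A_0$. Given $0<\theta<1$, the chain can be generated as follows.

At a visit $t$ to $A_0$, toss a coin with probability $\theta c_0$ of heads. Draw $X_{t+m}$ from $\pi_0$ after heads and from the residual law after tails. Fill in the intermediate states from their conditional law given $X_t$ and $X_{t+m}$, and resume at time $t+m$.

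Let $T_0<T_1<\cdots$ be the times $t+m$ that follow heads. The *pieces* $(X_i:T_{j-1}\le i\le T_j-m)$, $j\ge1$, are i.i.d. and independent of $T_0$. The *bridges* $(X_i:T_j-m<i<T_j)$, $j\ge1$, are identically distributed and 1-dependent. Moreover $\tau:=E(T_1-T_0)<\infty$ and

$$E\sum_{T_0\le i<T_1}\delta_{X_i}=\tau\pi.\tag{2.2}$$

For any stationary sequence, the absolute regularity coefficient $b_j$ is the total variation distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge j}$ and the product of their laws.

**(D)** (The Goldstein–Berbee coupling; [18], Theorem 5.1.) There is a copy $(Z_i^*)_{i\ge1}$ of $(Z_i)_{i\ge1}$, independent of $(Z_i)_{i\le0}$, with $P(Z_j\ne Z_j^*)\le b_j$ for all $j\ge1$.

Dudley's condition, with $k>2$ and $K<\infty$, is the following.

**(E)** For $0<\varepsilon\le1$, at most $K\varepsilon^{-k}$ sets of diameter at most $2\varepsilon$ cover $S$ outside an exceptional set of $\mu$-measure at most $\varepsilon^{k/(k-2)}$.

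In [11], $Z_i=(X_i,X_{i+1})$ and $\mu=P_2^s$, and $(D_0)$ gives $|p^j(x,A)-\pi(A)|\le\gamma\rho^j$ with $\rho<1$. The chain of pairs also converges uniformly and geometrically. It is therefore Harris recurrent, and $b_j=O(\rho^j)$.

## 3. A sharp lower bound for Harris chains

Regeneration makes the observations resemble a Poisson process of clusters. We shall show that clustering cannot asymptotically lower the mean error, because the Lipschitz functions form a lattice. The first lemma will allow us to discard a small proportion of the observations.

**Lemma 3.1.** *Let $(x_i)_{i\in I}$ be a finite family in $S$. Let $\epsilon_i$ be independent random signs, and let $\xi_i$ be independent with density $e^{-|x|}/2$. Put $r(I):=E\|\sum_I\epsilon_i\delta_{x_i}\|$ and $e(I):=E\|\sum_I\xi_i\delta_{x_i}\|$. Then $e(I)\le C_0\,r(I)$, where $C_0:=3\cdot2^{10}$.*

**Proof.** Some choice of signs gives a norm of at most $r:=r(I)$. Balance the two signs by adding copies of $o$. By Kantorovich duality and Birkhoff's theorem, this norm is the cost of a matching. Hence $I$ splits into pairs and singletons with

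$$\sum_{\text{pairs}}d(x_i,x_j)+\sum_{\text{singletons}}d(x_i,o)\le r.$$

Discard the singletons and retain one index from each pair. Ten rounds of this operation give $I=I_0\supset I_1\supset\dots\supset I_{10}$, and $r(I_l)\le r$ by Jensen's inequality.

Each $i\in I_l$ represents a cluster of $2^l$ original indices, which we regard as moved to $x_i$. The clusters of singletons are moved to $o$. Round $l+1$ moves the points a total distance of at most $2^lr$. So the first $l$ rounds together move them at most $2^lr$.

For $i\in I_7$ let $v_i$ be the average of $\delta_{x_j}$ over its cluster after round 7. Then $\sum_{I_7}\|\delta_{x_i}-v_i\|\le r$. In the last three rounds, retain from each pair the index with the smaller value of $\|\delta_{x_i}-v_i\|$. This gives $\sum_{I_{10}}\|\delta_{x_i}-v_i\|\le r/8$.

Now condition on the sums of the signs over the round-7 clusters of the indices in $I_{10}$. A sum of $2^7$ signs has mean absolute value at least 8, so Jensen's inequality gives $r\ge8E\|\sum_{I_{10}}\epsilon_iv_i\|$. Therefore $r(I_{10})\le r/4$.

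Put $L=2^{10}$. Since $Ee^{\xi_i/2}=4/3$, a sum $\zeta$ of $L$ of the $\xi_i$ satisfies

$$P(|\zeta|>L+2s)\le2(4/3)^Le^{-L/2-s}\le e^{-s}\qquad(s\ge0).$$

Thus $|\zeta|$ is stochastically smaller than $L+2|\xi_i|$. Moving all points to their final positions and using (A), we obtain

$$e(I)\le Lr+L\,r(I_{10})+2e(I_{10}).$$

By induction on the size of $I$, the right side is at most $(L+L/4+C_0/2)r\le C_0r$. ∎

**Corollary 3.1.** *For $0<\theta<1$ we have $\Phi(\theta\nu)\le\omega(\theta)\Phi(\nu)$, where $\omega(\theta):=2C_0/\log(1/\theta)$.*

**Proof.** Let $\Phi'(\nu)$ be the mean norm of a Poisson measure of intensity $2\nu$ whose points carry random signs. This signed measure is a difference of two independent copies of $\Pi_\nu$, so $\Phi\le\Phi'\le2\Phi$. Mark the points with independent $\xi_i$. Those with $|\xi_i|>\log(1/\theta)$ have intensity $2\theta\nu$. By (A) and Lemma 3.1, $\log(1/\theta)\,\Phi'(\theta\nu)\le C_0\Phi'(\nu)$. ∎

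The next lemma starts from the fact, going back to Topkis [19], that maximization over a lattice preserves supermodularity. Part (ii) will let us dispense with higher moments of the regeneration time.

**Lemma 3.2.** *Let $a$ be a signed measure, let $f$ attain the supremum defining $\|a\|$, and put*
$$\varphi(v):=\|a+v\|-\|a\|-v[f]\ge0.$$
*Let $B=\sum_{i=1}^{\ell}\delta_{x_i}$, $0<\lambda<1$ and $\kappa:=\lambda/(1-\lambda)$. Then*

(i) $\sum_i\varphi(\lambda\delta_{x_i})\le\varphi(B-\ell\mu)+\varphi(\kappa\ell\mu)$;

(ii) $\sum_i\varphi(\lambda\delta_{x_i})\le\varphi(B-\ell\mu)+\ell\int\varphi(\kappa\delta_y)\,\mu(dy)$.

**Proof.** Put $G:=\{g:\operatorname{Lip}(f+g)\le1\}$ and $R(g):=-a[g-g(o)]$. Then $R$ is linear, vanishes on constants and is nonnegative on $G$. Also

$$\varphi(v)=\sup_{g\in G}\{v[g-g(o)]-R(g)\}.\tag{3.1}$$

The set $G$ is closed under maxima, minima and addition of constants. Since $R(g\vee g')+R(g\wedge g')=R(g)+R(g')$, we have $R(g\vee g')\le R(g)+R(g')$ on $G$.

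Take $g_1,\dots,g_\ell\in G$ with $g_i(o)=0$. Using $g=\max_ig_i$ in (3.1) gives
$$\varphi(\lambda B)\ge\sum_i\{\lambda g_i(x_i)-R(g_i)\}.$$
Optimizing over the $g_i$ yields $\varphi(\lambda B)\ge\sum_i\varphi(\lambda\delta_{x_i})$. As $\lambda B=\lambda(B-\ell\mu)+(1-\lambda)\kappa\ell\mu$, and $\varphi$ is convex and nonnegative, (i) follows.

For (ii) use $g=\max_i(g_i-R(g_i)/\kappa)$. By (3.1), $g(y)\le\varphi(\kappa\delta_y)/\kappa$ for every $y$. Since $B-\ell\mu$ annihilates constants,

$$\varphi(B-\ell\mu)\ge\sum_i\{g_i(x_i)-(1+\kappa^{-1})R(g_i)\}-\frac{\ell}{\kappa}\int\varphi(\kappa\delta_y)\,\mu(dy).$$

Multiply by $\lambda$, note that $\lambda(1+\kappa^{-1})=1$ and $\lambda/\kappa\le1$, and optimize over the $g_i$. ∎

Błaszczyszyn and Yogeshwaran [4] compare Poisson cluster processes with Poisson processes in the directionally convex order. We need a comparison in which each cluster is centered according to its own size. The proof interpolates between Lévy measures, a device used in [12].

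**Lemma 3.3.** *Let $\Lambda$ be a finite measure on the finite counting measures $B$ on $S$, and suppose $\nu:=\int B\,d\Lambda$ has finite mass and first moment. Let $\Lambda^*$ be the image of $\Lambda$ under $B\mapsto B-|B|\mu$. For $L\ge1$ put $r_L:=\int_{|B|>L}|B|\,d\Lambda$. Then, for $\lambda,\kappa$ as above and every signed measure $w$,*

$$E\|\Pi_\nu-w\|\le E\|\Pi(\Lambda^*)-w\|+(1-\lambda)\Phi(\nu)+\kappa\|\mu\|(L|\nu|)^{1/2}+\kappa\Phi(r_L\mu).\tag{3.2}$$

**Proof.** Let $\Lambda_0$ be the image of $\nu$ under $x\mapsto\lambda\delta_x$. Let $\Lambda_1$ be the sum of three measures:

- $\Lambda^*$;
- the image of $\Lambda$, restricted to $|B|\le L$, under $B\mapsto\kappa|B|\mu$;
- the image of $r_L\mu$ under $y\mapsto\kappa\delta_y$.

Apply Lemma 3.2(i) when $|B|\le L$ and (ii) otherwise. For every $a$ and $f$ as in that lemma,

$$\int\varphi\,d\Lambda_0\le\int\varphi\,d\Lambda_1.\tag{3.3}$$

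Put $c_i:=\int v\,d\Lambda_i$. Fix a signed measure $z$ and $h>0$, and take $a=z-hc_0$. Separating the cases of zero, one and several Poisson points gives

$$E\|z+\Pi(h\Lambda_i)\|=\|z-hc_i\|+h\int(\|a+v\|-\|a\|)\,d\Lambda_i+O(h^2),\qquad i=0,1.$$

The remainder is uniform in $z$, because the norm is 1-Lipschitz. Since $\|z-hc_1\|\ge\|a\|-h(c_1-c_0)[f]$, inequality (3.3) yields

$$E\|z+\Pi(h\Lambda_1)\|\ge E\|z+\Pi(h\Lambda_0)\|-O(h^2).$$

Take $1/h$ to be an integer. Apply this conditionally with the independent vector $z=\Pi((1-t-h)\Lambda_0+t\Lambda_1)-w$, for $t=0,h,\dots,1-h$. Summing and letting $h\to0$ gives

$$E\|\lambda\Pi_\nu-w\|\le E\|\Pi(\Lambda_1)-w\|.$$

By a variance bound, the second part of $\Lambda_1$ contributes at most $\kappa\|\mu\|(L|\nu|)^{1/2}$ to the right side. The third contributes at most $\kappa\Phi(r_L\mu)$. The triangle inequality gives (3.2). ∎

**Theorem 3.1.** *Suppose $\mu$ is not a point mass. Let $\mathsf d=\beta$, or let $\mathsf d=W$ and suppose $\mu$ has a finite first moment. Put $D_n:=E\,\mathsf d(\mu_n,\mu)$. The following are equivalent.*

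(a) $n^{1/2}D_n\to\infty$.

(b) *Every Harris sequence with marginal $\mu$ satisfies*

$$\liminf_{n\to\infty}\frac{E\,\mathsf d(Q_n,\mu)}{D_n}\ge1.\tag{3.4}$$

**Proof.** In Steps 1–3 we assume (a) and take $\mathsf d=W$. Put $\Xi:=n(Q_n-\mu)$ and $s_n:=\Phi(n\mu)$. By (2.1), $s_n\sim nD_n$ and $n^{1/2}=o(s_n)$. Fix $0<\varepsilon<1/4$ and $0<\theta<1/m$, and use the construction (C). Note that $m$ does not depend on $\theta$.

*Step 1: removing the bridges.* For $1\le i<m$ let $\alpha_i$ be the law of $Z_{T_1-m+i}$. At a toss made from the state $x$ at time $t$, the probability of heads together with $X_{t+i}\in A$ is at most $\theta p^i(x,A)$, because $\theta c_0\pi_0\le\theta p^m(x,\cdot)$. Summing over the tosses in a cycle and using (2.2) gives

$$\alpha_i\le\theta\tau\mu.\tag{3.5}$$

Let $B_j:=\sum_{T_{j-1}\le i\le T_j-m}\delta_{Z_i}$. These measures are i.i.d., and

$$(1-(m-1)\theta)\tau\mu\le EB_1\le\tau\mu.\tag{3.6}$$

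Let $Y_j$ be $B_j-|B_j|\mu$ minus its mean, and put $\Sigma_l:=Y_1+\dots+Y_l$. Then

$$\sum_{T_{j-1}\le i<T_j}(\delta_{Z_i}-\mu)=Y_j+U_j,\qquad U_j:=\sum_{i=1}^{m-1}(\delta_{Z_{T_j-m+i}}-\alpha_i).$$

Indeed, both sides are centered and their difference is nonrandom.

Let $N:=\min\{j:T_j\ge n\}$. This is a stopping time for the filtration generated by $T_0$ and the pieces. By the law of large numbers there are integers $u\le u'$, both asymptotic to $n/\tau$, with $P(u\le N\le u')\to1$. Summing over the possible positions of the last regeneration before $n$ gives

$$P(T_N-n>l)\le P(T_0>l)+\sum_{i>l}P(T_1-T_0>i).$$

So $T_N-n$ is bounded in probability. By stationarity, so are the sums of $\delta_{Z_i}-\mu$ over $0\le i<T_0$ and over $n\le i<T_N$. Put $H:=n^{1/2}+\max_{l\le u'}\|U_1+\dots+U_l\|$. It follows that

$$\Omega:=\{u\le N\le u',\ \|\Xi-\Sigma_N\|\le H\}$$

has probability tending to one.

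Split the sum of the $U_j$ according to $i$ and the parity of $j$. For large $n$ this gives fewer than $2m$ sums, each of at most $n/\tau$ i.i.d. terms. By (A), (2.1), (3.5) and Corollary 3.1,

$$EH\le8m\,\Phi(\theta n\mu)+O(n^{1/2})\le(8m\,\omega(\theta)+o(1))s_n.\tag{3.7}$$

*Step 2: passing to a fixed number of pieces.* The $Y_j$ are only known to be integrable, so we must truncate. Attach independent uniform variables to the pieces in order to break ties. We can then declare each piece *large* with probability exactly $\eta:=\varepsilon/u'$, in such a way that, for some $t=t_n\ge0$, $\|Y_j\|\ge t$ on large pieces and $\|Y_j\|\le t$ on the others.

Let $A$ be the event that none of the first $u'$ pieces is large, so that $P(A)\ge1-\varepsilon$. Write $E'$ for expectation given $A$. Given $A$, these pieces are still i.i.d. and independent of $T_0$. Put

$$y:=E'Y_1,\qquad \Theta:=E'\|\Sigma_u\|+u\|y\|,\qquad V:=\Sigma_{(N\vee u)\wedge u'}.$$

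Optional stopping for the martingale $\Sigma_l-ly$ gives $E'\|V\|\ge E'\|\Sigma_u\|-(u'-u)\|y\|$ and $\|E'V\|\ge u\|y\|$. Hence

$$E'\|V\|+\|E'V\|\ge(1-o(1))\Theta.\tag{3.8}$$

For large $n$ we have $u'\le2u$, and so $E'\|\Sigma_{u'}-u'y\|\le2\Theta$. By (A) and optional stopping,

$$E'\max_{l\le u'}\|\Sigma_l\|\le C\Theta,\qquad (E'\|V\|^2)^{1/2}\le C(\Theta+t).\tag{3.9}$$

Stationarity gives $E\Xi=0$. Thus $E\|\Xi\|\ge E[\|\Xi\|;G]+\|E[\Xi;G]\|$ for every event $G$. Take $G=A\cap\Omega$ and put $\Delta:=E\|\Xi\|+2EH$. By (3.8), (3.9) and Schwarz's inequality,

$$\Delta\ge P(A)\big(E'\|V\|+\|E'V\|\big)-2E'[\|V\|;\Omega^c]\ge(1-\varepsilon)\Theta-o(\Theta+t).\tag{3.10}$$

To bound $t$, let $A_j$, for $j\le u$, be the event that piece $j$ is the only large one among the first $u'$. These events are disjoint, with total probability at least $\varepsilon(1-\varepsilon)u/u'$. On $A_j\cap\Omega$,

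$$t\le\|\Xi\|+H+\max_{l\le u'}\Big\|\sum_{i\le l,\ i\ne j}Y_i\Big\|.$$

By (3.9), the maximum has conditional mean at most $C\Theta$ given $A_j$. Integrating and summing over $j$ gives $\varepsilon t/2\le\Delta+C\Theta$ for large $n$. Inserted in (3.10), this shows

$$E\|\Xi\|+2EH\ge(1-\varepsilon-o(1))\Theta.\tag{3.11}$$

*Step 3: comparison with independent points.* Put

$$\nu:=uE'B_1,\qquad \nu':=\frac{u}{1-\eta}E[B_1;\text{piece 1 is large}],\qquad w:=\nu'-|\nu'|\mu.$$

Then $\nu+\nu'=u(1-\eta)^{-1}EB_1$. By (3.6), for large $n$,

$$(1-m\theta)n\mu\le\nu+\nu'\le2n\mu.\tag{3.12}$$

Since $\eta\to0$ and $E|B_1|<\infty$, we have $|\nu'|=o(n)$. Since $EY_1=0$ and $u\eta\le1$, we have $\|uy+w\|=O(1)$.

Let $\Lambda$ be $u$ times the law of $B_1$ given $A$. By (2.1),

$$\Theta\ge E\|\Pi(\Lambda^*)-w\|+\|w\|-O(n^{1/2}).$$

Apply Lemma 3.3 with $L=L_n\to\infty$ so slowly that $(Ln)^{1/2}=o(s_n)$. Then $r_L=o(n)$, so $\Phi(r_L\mu)=o(s_n)$ by Corollary 3.1. Also $\Phi(\nu)\le2s_n$. As $\lambda$ may be fixed arbitrarily close to 1,

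$$\Theta\ge E\|\Pi_\nu-w\|+\|w\|-o(s_n).\tag{3.13}$$

Take a Poisson process on $S\times S$, independent of $\Pi_\nu$, whose intensity is an optimal coupling of $\nu'$ and $|\nu'|\mu$. Its projections $P_1,P_2$ satisfy $E\|P_1-P_2\|\le\|w\|$. From the identity

$$\Pi_\nu+P_1-\nu'=(\Pi_\nu-w)+(P_1-P_2)+(P_2-|\nu'|\mu)$$

we obtain

$$\Phi(\nu+\nu')\le E\|\Pi_\nu-w\|+\|w\|+\Phi(|\nu'|\mu).$$

The last term is $o(s_n)$ by Corollary 3.1. By (3.12) and subadditivity, the left side is at least $(1-\omega(m\theta))s_n$. Combining this with (3.13), (3.11) and (3.7) gives

$$\liminf_{n\to\infty}E\|\Xi\|/s_n\ge(1-\varepsilon)(1-\omega(m\theta))-16m\,\omega(\theta).$$

Letting $\varepsilon,\theta\to0$ proves (3.4) for $W$.

*Step 4: the metric $\beta$.* Fix an integer $l$. For $1\le j\le l$ put $t_j:=j/(l+1)$ and

$$\|a\|_j:=\sup\{a[f]:\operatorname{Lip}f\le t_j,\ \|f\|_\infty\le1-t_j\}.$$

Sorting functions by the interval $[(j-1)/l,\,j/l]$ that contains their Lipschitz constant gives

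$$\max_j\|a\|_j\le\|a\|_*\le(1+1/l)\max_j\|a\|_j.$$

Each $\|\cdot\|_j$ is equivalent to $\|\cdot\|_*$. It is also the norm $\|\cdot\|$ for the metric $\min(t_jd,\,2-2t_j)$, with a new base point at distance $1-t_j$ from every point. Under (a), Steps 1–3 therefore give

$$E\beta(Q_n,\mu)\ge(1-o(1))\max_jE\|\mu_n-\mu\|_j.$$

By (B), each $\|\mu_n-\mu\|_j$ has variance at most $2/n$. Hence

$$D_n\le(1+1/l)\max_jE\|\mu_n-\mu\|_j+O(n^{-1/2}).$$

Letting $n\to\infty$ and then $l\to\infty$ proves (3.4) for $\beta$.

*Step 5: necessity of* (a). Here $\|\cdot\|$ stands for either norm. Write $\mu=(\mu_++\mu_-)/2$ with probability measures $\mu_\pm$ such that $v:=\mu_+-\mu_-\ne0$. Draw independently from $\mu_+$ and $\mu_-$ in alternation, starting with a random sign. This is a Harris sequence with marginal $\mu$. Put $V_n:=n^{1/2}(Q_n-\mu)$ and $e_n:=E\|V_n\|$.

Let $K_n$ be an independent binomial $(n,1/2)$ variable, and put $g_n:=(K_n-n/2)/n^{1/2}$. The first $K_n$ draws from $\mu_+$ and the first $n-K_n$ draws from $\mu_-$ produce a copy of $\mu_n$. Up to a term of bounded norm, $n(\mu_n-Q_n)-(K_n-n/2)v$ consists of two centered i.i.d. sums of $|K_n-n/2|+O(1)$ terms each. Its mean norm is $o(n^{1/2})$ by the law of large numbers in $L^1$. By symmetry of $g_n$ and Jensen's inequality,

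$$n^{1/2}D_n+o(1)=E\|V_n+g_nv\|\ge E\max(\|V_n\|,|g_n|\,\|v\|)\ge e_n+E(|g_n|\,\|v\|-e_n)^+.$$

If (a) fails, then $n^{1/2}D_n$ is bounded along a subsequence, and hence so is $e_n$. Along this subsequence the last term stays bounded away from zero, by the central limit theorem. Therefore $\liminf e_n/(n^{1/2}D_n)<1$, and (b) fails. ∎

The constant 1 in (3.4) is best possible, since an i.i.d. sequence is a Harris sequence. By [1], the theorem applies with $\mathsf d=W$ to the uniform law on the unit square. Thus no Harris sequence improves either the order $(\log n/n)^{1/2}$ of independent sampling there or its leading constant.

## 4. Extension of Gänssler's theorem

We now assume (E) and determine the error up to $o(n^{-1/k})$. Condition $(D_0)$ is replaced by the following hypothesis, which does not require the Markov property.

**(M)** $b_j=O(j^{-\sigma})$, where either $\sigma>1$, or $\sigma>1/(k-1)$ and the exceptional sets in (E) can be taken $\mu$-null.

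In the first case fix $\alpha$ with $1/(k\sigma)<\alpha<1/k$. In the second put $\alpha:=1-1/k$. In both cases $\sigma\alpha>1/k$.

The first lemma is Dudley's chaining argument [9], adapted to measures of small mass. As in [11], it uses only variances.

**Lemma 4.1.** *Assume* (E), *with $\alpha$ as above. Let $\Gamma$ be a random finite measure with $E\Gamma=t\nu$ and $\operatorname{Var}\Gamma(A)\le qt\,\nu(A)$ for all Borel $A$, where $t,q>0$ and $\nu\le\mu$. Then*

$$E\|\Gamma-E\Gamma\|_*\le C(k,K,\alpha)\,q^{1/k}t^{1-1/k}|\nu|^\alpha.$$

**Proof.** Dividing $\Gamma$ by $q$, we may take $q=1$. Put $a:=\Gamma-E\Gamma$ and $\varepsilon_r:=3^{-r}$. At scale $\varepsilon_r$, use (E) to partition $S$ into Borel cells and an exceptional set $N_r$.

Fix $R$, and let $\mathcal A_R$ be the cells at scale $\varepsilon_R$. Given $\mathcal A_r$, drop its members contained in $N_{r-1}$. Assign each other member to a cell at scale $\varepsilon_{r-1}$ that it meets, and merge the members assigned to the same cell. This defines $\mathcal A_{r-1}$. By induction, $\mathcal A_r$ consists of at most $K\varepsilon_r^{-k}$ disjoint sets of diameter at most $6\varepsilon_r$.

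Choose a point $x_A$ in each of these sets, and telescope the sums $\sum_{\mathcal A_r}f(x_A)a(A)$. Up to a term whose mean tends to zero as $R\to\infty$, the norm $\|a\|_*$ is at most

$$\sum_{\mathcal A_0}|a(A)|+\sum_{r=1}^R\Big\{6\varepsilon_{r-1}\sum_{\mathcal A_r}|a(A)|+\sum_{A\in\mathcal A_r,\ A\subset N_{r-1}}|a(A)|\Big\}.$$

For $l$ disjoint sets of total $\nu$-measure $y$, we have $E\sum|a(A)|\le\min(2ty,(lty)^{1/2})$. With $y_r:=\nu(N_r)$ it follows that

$$E\|a\|_*\le C\sum_{r\ge0}\varepsilon_r\min\big(t|\nu|,\,\varepsilon_r^{-k/2}(t|\nu|)^{1/2}\big)+C\sum_{r\ge0}\min\big(ty_r,\,\varepsilon_r^{-k/2}(ty_r)^{1/2}\big).$$

Splitting the first series at $\varepsilon_r=(t|\nu|)^{-1/k}$ bounds it by $C(t|\nu|)^{1-1/k}$. The second series vanishes when the $N_r$ are null. Otherwise use $\min(x,z)\le x^{1-2/k}z^{2/k}$ and $y_r^{1-2/k}\le\varepsilon_r$. Its $r$th term is then at most

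$$t^{1-1/k}y_r^{1/k}\le t^{1-1/k}|\nu|^\alpha\,\varepsilon_r^{(1-k\alpha)/(k-2)},$$

which is summable. ∎

The next lemma shows that dependence between separated regions has no first-order effect. It plays the part that subadditivity and boundary functionals play in Euclidean matching [3], [8].

**Lemma 4.2.** *Let $S_1,\dots,S_l$ be disjoint compact sets. Let $\Lambda,\Lambda'$ be finite measures on the counting measures of mass at most $q$ on $\bigcup S_j$. Put $a_n:=\Pi(n\Lambda)$ and $a_n':=\Pi(n\Lambda')$. Suppose that, for each $j$, the restrictions of $a_n$ and $a_n'$ to $S_j$ have the same law. Then for every $\varepsilon>0$,*

$$E\|a_n\|_*\le(1+\varepsilon)E\|a_n'\|_*+O(n^{1/2}).$$

**Proof.** Restrict the functions in the definition of $\|\cdot\|_*$ to $\bigcup S_j$. By the Arzelà–Ascoli theorem they split into finitely many classes $\mathcal F$ of sup-norm diameter at most $\eta$. Put $h_{\mathcal F}(a):=\sup_{\mathcal F}a[f]$. By (B), subadditivity and the hypothesis,

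$$E\|a_n\|_*\le\max_{\mathcal F}Eh_{\mathcal F}(a_n)+O(n^{1/2})\le\max_{\mathcal F}E\sum_jh_{\mathcal F}(a_n'|_{S_j})+O(n^{1/2}).$$

Fix $\mathcal F$ and put $s:=\sup_{\mathcal F}\|f\|_\infty$. Every member of $\mathcal F$ has Lipschitz constant at most $1-s+\eta$. Let $d_0>0$ be a lower bound for the distances between the $S_j$.

For $f_1,\dots,f_l\in\mathcal F$, the function equal to $f_j$ on $S_j$ is bounded by $s$ and has Lipschitz constant at most $1-s+\eta+\eta/d_0$. It extends to $S$ with the same bounds. Thus
$$\sum_jh_{\mathcal F}(a_n'|_{S_j})\le(1+\eta+\eta/d_0)\|a_n'\|_*.$$
Take $\eta$ small. ∎

Define the multiplicity of the $i$th observation by $J_i:=\#\{j\in\mathbf Z:Z_j=Z_i\}$ if $Z_i$ is not an atom of $\mu$, and by $J_i:=1$ if it is. Independent variables with law $\mu$ can coincide with positive probability only at atoms. Hence

$$P(Z_0\text{ is not an atom, and }Z_i=Z_0\text{ for some }i\ge j)\le b_j,\tag{4.1}$$

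and likewise for $i\le-j$. In particular $P(J_0\ge2j)\le2b_j$, so $J_0$ is almost surely finite under (M).

Given $(J_0,Z_0)$, let $\xi$ equal $J_0$ with probability $1/J_0$, and $0$ otherwise. With **independent** copies $(\xi_i,Z_i')$ of $(\xi,Z_0)$, put

$$\widetilde D_n:=E\Big\|n^{-1}\sum_{i=1}^n\xi_i\delta_{Z_i'}-\mu\Big\|_*.$$

If $J_0=1$ almost surely, then $\widetilde D_n=E\beta(\mu_n,\mu)$.

**Theorem 4.1.** *Let $(Z_i)$ be stationary and satisfy* (E) *and* (M). *Then $\widetilde D_n=O(n^{-1/k})$ and*

$$E\big|\beta(Q_n,\mu)-\widetilde D_n\big|=o(n^{-1/k}).\tag{4.2}$$

**Proof.** *Step 1: independent blocks.* Let $q$ be a power of 2. Concatenate independent copies of $(Z_1,\dots,Z_q)$, and let $\Xi^q$ be the centered counting measure of the first $n$ terms. For $q\ge n$ it has the law of $\Xi:=n(Q_n-\mu)$.

For $q<n$, use (D) independently in each block of length $2q$ to couple $\Xi^{2q}$ with $\Xi^q$. The first halves of the blocks agree. Position $j$ of a second half disagrees with probability at most $b_j$, and it occurs at most $n/q$ times.

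The disagreements at position $j$ contribute a difference of two counting measures with the same mean. Each satisfies the hypothesis of Lemma 4.1 with variance factor 1, $t\le n/q$ and $|\nu|\le b_j$. Hence

$$E\|\Xi^{2q}-\Xi^q\|_*\le C(n/q)^{1-1/k}\sum_{j\le q}b_j^\alpha.$$

Composing these couplings for $q,2q,4q,\dots$ gives

$$E\|\Xi-\Xi^q\|_*\le\eta_q\,n^{1-1/k},\qquad \eta_q:=C\sum_{j\ge1}b_j^\alpha(j\vee q)^{1/k-1}.\tag{4.3}$$

Since $\sigma\alpha>1/k$, the series converges and $\eta_q\to0$. The case $q=1$ and Lemma 4.1 show that $E\|\Xi\|_*=O(n^{1-1/k})$.

Let $\Lambda_q$ be $q^{-1}$ times the law of $\sum_{i=1}^q\delta_{Z_i}$, and write $\Psi_n(\Lambda):=E\|\Pi(n\Lambda)\|_*$. For fixed $q$, (B) and (2.1) give

$$E\big|\,\|\Xi^q\|_*-\Psi_n(\Lambda_q)\big|=O(n^{1/2}).\tag{4.4}$$

*Step 2: separating distinct values.* Define $J_i^q$ like $J_i$, but count only indices in $\{1,\dots,q\}$. Put

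$$\Lambda_q'(\cdot):=q^{-1}\sum_{i=1}^qE\big[1/J_i^q\,;\ J_i^q\delta_{Z_i}\in\cdot\,\big].$$

Passing from $\Lambda_q$ to $\Lambda_q'$ splits each block into its groups of equal values, with points at atoms taken singly, and lets these groups arrive independently. We claim that, for fixed $q$,

$$\Psi_n(\Lambda_q)-\Psi_n(\Lambda_q')=o(n^{1-1/k}).\tag{4.5}$$

Given $\eta>0$, choose $h>0$ so that, with probability at least $1-\eta$, no two distinct values in a block are within distance $h$. Choose a finite set $F$ of atoms, and disjoint compact sets $S_1,\dots,S_l$ of diameter at most $h$ containing no atoms, such that $\mu(F\cup\bigcup S_j)\ge1-\eta$.

Call a point of a block *good* if it lies in $\bigcup S_j$ and no different value of the block is within distance $h$ of it. In both Poisson sums, delete the points that are not good in their block of origin.

The centered measure of the deleted points in $F$ has mean norm $O(n^{1/2})$. By Lemma 4.1, that of the other deleted points has mean norm at most $Cq^{1/k}n^{1-1/k}(2\eta)^\alpha$.

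After deletion, a block has at most one group in each $S_j$. So the two sums have equally distributed restrictions to each $S_j$. Both have mean norm $O(n^{1-1/k})$ by Lemma 4.1. Applying Lemma 4.2 in both directions, and then letting $\varepsilon$ and $\eta$ tend to zero, proves (4.5).

*Step 3: letting the blocks grow.* Define $\Lambda_\infty'$ by the formula for $\Lambda_q'$, with $J_i$ in place of $J_i^q$. By stationarity it is the law of $\xi\delta_{Z_0}$ with the mass at zero removed. So (2.1) gives

$$\Psi_n(\Lambda_\infty')=n\widetilde D_n+O(n^{1/2}).\tag{4.6}$$

The measures $\Lambda_q'$ and $\Lambda_\infty'$ share the part on which $J_i^q=J_i$. By (4.1),

$$p_q:=q^{-1}\sum_{i=1}^qP(J_i^q\ne J_i)\le2q^{-1}\sum_{j\le q}b_j\to0.$$

Split each of the two remaining parts according to the interval $[2^r,2^{r+1})$ that contains the multiplicity. Since $J_i^q\le J_i$, the $r$th portion has mean measure at most $\mu$, of mass at most $\min(p_q,C2^{-r\sigma})$. Lemma 4.1, with variance factor $2^{r+1}$, gives

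$$|\Psi_n(\Lambda_q')-\Psi_n(\Lambda_\infty')|\le Cn^{1-1/k}\sum_{r\ge0}2^{r/k}\min(p_q,2^{-r\sigma})^\alpha,\tag{4.7}$$

where $C$ does not depend on $q$. The series tends to zero as $q\to\infty$, by dominated convergence.

Combine (4.3)–(4.7), letting first $n$ and then $q$ tend to infinity. This proves (4.2). The bound on $\widetilde D_n$ follows from (4.2) and Step 1. ∎

The multiplicities cannot be omitted. Let $k\ge3$ be an integer, and consider the chain that keeps its state with probability $\rho$ and otherwise draws a new uniform point of $[0,1]^k$. It takes only about $(1-\rho)n$ distinct values. By a volume estimate, its mean error is asymptotically at least $c_k((1-\rho)n)^{-1/k}$ for some $c_k>0$. This exceeds the i.i.d. error by an arbitrarily large factor when $\rho$ is close to 1.

We end by stating the two theorems in the setting of [11].

**Corollary 4.1.** *Let $(X_i)$ be a stationary Markov chain satisfying $(D_0)$, let $Q_n$ be the empirical measure of its transitions, and let $\mu=P_2^s$. Put $D_n:=E\beta(\mu_n,\mu)$.*

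(i) *If $n^{1/2}D_n\to\infty$, then $E\beta(Q_n,\mu)\ge(1-o(1))D_n$.*

(ii) *If* (E) *holds, then $E\beta(Q_n,\mu)=\widetilde D_n+o(n^{-1/k})$.*

(iii) *If* (E) *holds and every $p(x,\cdot)$ is atomless, then $E\beta(Q_n,\mu)=D_n+o(n^{-1/k})$. In particular, $\limsup n^{1/k}E\beta(Q_n,\mu)$ is bounded in terms of $k$ and $K$ alone, whatever the values of $\gamma$ and $\rho$.*

**Proof.** Parts (i) and (ii) follow from Theorems 3.1 and 4.1 and the last paragraph of Section 2. For (iii), the equality $Z_j=Z_0$ with $j\ge1$ forces $X_{j+1}=X_1$, which has conditional probability zero given $X_0,\dots,X_j$. Hence $J_0=1$ almost surely and $\widetilde D_n=D_n$. The last assertion follows from Dudley's bound for $D_n$. ∎
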